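**Highlights**

Claude

*Autonomous unpublished manuscript*

- We bound the data needed to infer k-TSS languages of directed acyclic graphs.
- For fixed k and fixed degree bounds, over arbitrary alphabets, exactly five orders of growth occur.
- For k = 2 and incoming degree two, outgoing degrees three, four and five give three different orders.
- Among these classes, polynomial data suffice only when the graphs are unions of paths.

# Characteristic samples for k-TSS directed acyclic graph languages of bounded degree

**Abstract**

Gallego, López and Calera-Rubio defined the k-testable in the strict sense (k-TSS) languages of directed acyclic graphs and studied their inference from positive data in polynomial time. We determine how much data this inference needs. Fix $k$, a bound $p$ on the incoming degree and a bound $q$ on the outgoing degree. Consider target languages, over arbitrary finite alphabets, in which at most $n$ local patterns occur. We prove that the worst-case number of nodes in a smallest characteristic sample is $\Theta(n^2)$, $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$, $2^{\Theta(n^2)}$, or eventually larger than every computable function, and we decide which case holds for every triple $(k,p,q)$. For $k=p=2$, the three exponential orders occur at $q=3$, $q=4$ and $q\ge5$, respectively. The lower bounds apply to every learner, and the superpolynomial ones remain valid when negative examples are supplied.

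*Keywords:* Graph languages, grammatical inference, k-testable languages, characteristic samples, lower bounds

## 1. Introduction

The cost of grammatical inference has two parts: the time spent on the examples, and the amount of data that must be seen before the hypothesis is correct. Yokomori's criterion [15] bounds the update time and the number of wrong conjectures. The criterion of de la Higuera [9] also asks for a small *characteristic sample*, a set of examples whose presence guarantees a correct answer.

Languages that are k-testable in the strict sense are learned by collecting the local patterns of the examples. This was done for strings in [7] and for trees in [8]. Gallego, López and Calera-Rubio [6] carried the definition over to directed graphs and analyzed the acyclic case under Yokomori's criterion. They observe that every target has a finite sample that exhibits all its patterns, but they do not bound the size of this sample.

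The closest earlier results concern the existence of graphs with prescribed neighborhoods. For unrestricted neighborhoods this problem is undecidable [2, 14], whereas for cycle-free neighborhoods it is solvable in polynomial time [5]. Drewes and Leroux [4] decide the emptiness of automata on directed acyclic graphs by means of Petri nets. The patterns of [6] are induced subgraphs, so they can contain triangles already for $k=2$, and these two positive results do not cover them.

In this paper we find the worst-case size of a smallest characteristic sample for every fixed $k$ and all fixed bounds $p$ and $q$ on the incoming and outgoing degrees. A sample is measured by its number of nodes, and the target by its number $n$ of patterns. The alphabet may grow with $n$, since otherwise the class is finite. Table 1 gives the answer for $k=2$. For $k\ge3$, the first row and the first column stay the same, and no other entry has a computable bound.

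| | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q\ge5$ |
|---|---|---|---|---|---|
| $p=1$ | $\Theta(n^2)$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| $p=2$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n\log n)}$ | $2^{\Theta(n^2)}$ |
| $p\ge3$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | none | none | none |

Table 1: Worst-case size of a smallest characteristic sample for $k=2$. "None" means that there is no computable bound.

The bounds for paths and forests and the non-computable entries adapt familiar arguments. The main contributions are the upper bounds in the presence of triangles and the matching lower bounds for $p=2$, $q\ge4$. To our knowledge, these are new. They come from the fact that two adjacent nodes can carry two values that no single pattern sees together. Outgoing degree four is what it takes to keep both values along a long strip of triangles, and degree five is what it takes for such strips to branch repeatedly.

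Section 2 fixes the notation, and Section 3 proves the upper bounds. Section 4 introduces a program model that 2-TSS languages can simulate, and Section 5 proves the lower bounds. Section 6 combines them into the classification, and Section 7 lists some open questions.

## 2. Notation and Definitions

A *graph* is a finite, non-empty, node-labeled directed acyclic graph without multiple edges. As in [6], it need not be connected. If $(u,v)$ is an edge, then $u$ is its *tail* and a *parent* of $v$, and $v$ is its *head* and a *child* of $u$. A *source* has no parent and a *sink* has no child. In a *$(p,q)$-graph*, every node has at most $p$ parents and at most $q$ children. The integers $k\ge2$ and $p,q\ge1$ are fixed, and all implicit constants may depend on them.

The *extended label* of a node consists of its label and its two degrees. The length of a path is its number of nodes.

**Definition 1.** *The* $k$-window *of a node $v$ is the subgraph induced by the nodes that can be reached from $v$ by a path of length at most $k$. Its nodes keep their extended labels, and it is taken up to isomorphism. We write $W_k(g)$ for the set of $k$-windows of a graph $g$, and $W_k(G)$ for the union of these sets over $g\in G$. For a finite set $W$ of windows, let*

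$$L(W)=\{g: W_k(g)\subseteq W\}.$$

In [6] the patterns of $g$ are kept in three sets:

- $I_{k-1}(g)$ contains the $(k-1)$-windows of the sources.
- $P_k(g)$ contains the $k$-windows of the nodes whose reachable subgraph has diameter at least $k$. The diameter is the greatest length of a shortest path.
- $F_{k-1}(g)$ contains the $(k-1)$-windows of the remaining nodes.

A k-TSS language is obtained by requiring these sets to lie in three given finite sets. The language $L_k(G)$ is obtained when the given sets are those collected from a finite sample $G$.

**Lemma 1.** *The k-TSS languages are the languages $L(W)$, and $L_k(G)=L(W_k(G))$.*

*Proof.* If the subgraph reachable from $v$ has diameter less than $k$, the $(k-1)$-window and the $k$-window of $v$ coincide. Hence $W_k(g)=P_k(g)\cup F_{k-1}(g)$. A window determines which of the two sets it belongs to, because either it has a node at distance $k$ from its root, or it is the whole reachable subgraph. Finally, $I_{k-1}(g)$ is obtained by truncating the windows whose root has incoming degree zero.

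Thus the three inclusions are conditions on single windows, and $L_k(G)=L(W_k(G))$. Every $L(W)$ has this form: put into $G$ one member for each window that occurs in the language. □

Let $\mathcal L_{k,p,q}$ be the class of k-TSS languages that consist of $(p,q)$-graphs. The *size* of such a language $L$ is $|W_k(L)|$.

**Example 1.** *Let $g$ be the triangle with edges $a\to b$, $b\to c$, $a\to c$. Let $h$ have two copies of each node, and edges $a_i\to b_i$, $b_i\to c_i$, $a_i\to c_{1-i}$ for $i=0,1$. Then $h\notin L_k(\{g\})$, because the window of $a_0$ has no triangle.*

The automata of [6] compute the state of a node from its extended label and the states of its children, so they cannot separate these two graphs. Hence the equality between $L_k(G)$ and the language of the inferred automaton, asserted in the proof of [6, Theorem 1], fails for $G=\{g\}$. We therefore take the hypothesis to be $L_k(G)$ itself, stored as a set of windows. This learner has polynomial update time and changes its hypothesis at most $n$ times on a target of size $n$.

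### Characteristic samples

A *learner* is any map from finite sets of graphs to languages. A finite set $G\subseteq L$ is *characteristic* for $L$ if the learner returns $L$ on every finite $G'$ with $G\subseteq G'\subseteq L$. The next lemma is the usual link with tell-tale sets [1, 10].

**Lemma 2.** *If $L_k(G)=L$, then $G$ is characteristic for $L$ for the learner $G\mapsto L_k(G)$. Conversely, if a learner has characteristic samples for all of $\mathcal L_{k,p,q}$, then each of its characteristic samples $G$ for $L\in\mathcal L_{k,p,q}$ satisfies $L_k(G)=L$.*

*Proof.* The first claim follows from Lemma 1. For the second, let $G'$ be characteristic for $L_k(G)$. Since $G\cup G'\subseteq L_k(G)\subseteq L$, the answer on $G\cup G'$ equals both $L_k(G)$ and $L$. □

**Definition 2.** *Let $D_{k,p,q}(n)$ be the least number such that every $L\in\mathcal L_{k,p,q}$ of size at most $n$ equals $L_k(G)$ for a sample $G$ with at most that many nodes in total. Let $E_{k,p,q}(n)$ be the least number such that every non-empty $L\in\mathcal L_{k,p,q}$ of size at most $n$ has a member with at most that many nodes.*

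Both numbers are finite, because there are finitely many such languages up to a renaming of the symbols. They are non-decreasing in $n$, $p$ and $q$, and $E_{k,p,q}\le D_{k,p,q}$. By Lemma 2, $D_{k,p,q}$ is the data requirement of the best possible learner.

## 3. Upper bounds

Given a graph, we cut it into small pieces and join copies of the pieces into a graph that has the same windows and a controlled number of nodes. A Petri net determines how many copies are needed.

### 3.1. Closed runs

A transition of a Petri net consumes a multiset of tokens and produces another. A *closed run* is a firing sequence that starts and ends with no tokens. The last step of the following proof is the construction of Drewes and Leroux [4, Theorem 6.1]. The first two steps supply the length bound.

**Lemma 3.** *Fix $c\ge1$. Consider a net with a set $T$ of transitions and $m$ places, of which $\ell\ge1$ are called light and the others heavy. Suppose that each transition consumes at most $c$ tokens, at most one of them from a heavy place, and produces at most $c$ tokens, at most one of them in a heavy place. If some closed run uses every transition, then there is such a run of length $(|T|K)^{O(1)}$, where $K=(2m/\ell)^\ell$.*

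*Proof.* Note that $K\ge 2^\ell$ and $K\ge m$. Call a place *used* if the given run puts a token in it.

For a used place $s$, let $t_s$ be the transition that first marks it. The input places of $t_s$ are first marked strictly earlier. Define $\alpha_s$ recursively: for each token that $t_s$ consumes from a place $s'$, take a copy of $\alpha_{s'}$, and then append $t_s$. This sequence can be fired from the empty marking, and it marks $s$.

In the recursion tree, no place repeats along a branch, and each node has at most one heavy child and at most $c$ light children. Therefore

$$|\alpha_s|\le m\sum_{j\le\ell}\binom mj c^j\le m\,(ecm/\ell)^\ell=K^{O(1)}.$$

Concatenating these sequences gives a sequence $\alpha$ that leads from the empty marking to a marking $u$ that is positive on all used places. The same argument in the reversed net gives a sequence $\beta$ that leads from a marking $v$, also positive on all used places, to the empty marking. Both have length $K^{O(1)}$.

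Next, let $A$ be the matrix whose columns are the effects of the transitions. In the heavy rows, each column has at most one entry $1$, at most one entry $-1$, and no other non-zero entry. These rows thus form a totally unimodular matrix [13, Chapter 19]. In a square submatrix of $A$, the absolute values of the entries sum to at most $2cm$. Expanding along the light rows bounds the absolute value of its determinant by the product of their $1$-norms, which is at most $(1+2cm/\ell)^\ell=K^{O(1)}$.

By Cramer's rule, every extreme ray of the cone $\{x\ge0:Ax=0\}$ has an integer generator with entries at most $K^{O(1)}$. The given run shows that the cone contains a positive vector. Adding one suitable generator for each transition, we obtain a positive integer vector $x$ with $Ax=0$ and entries at most $|T|K^{O(1)}$.

Finally, let $\Psi$ be the Parikh mapping, and let $\gamma$ be any sequence with $\Psi(\gamma)=(1+|\alpha\beta|)x-\Psi(\alpha\beta)$. It contains every transition and has effect $v-u$. Put $J=c|\gamma|$. Each marking $(J-i)u+iv$ with $0\le i\le J$ has at least $J$ tokens in every used place, so it enables $\gamma$. Hence $\alpha^J\gamma^J\beta^J$ is the required run. □

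### 3.2. Cutting a graph with triangles

In this subsection $k=2$, $\min(p,q)\le2$, and $g$ is a $(p,q)$-graph with at most $n$ windows.

In a triangle with edges $(a,b)$, $(b,c)$, $(a,c)$, we call $(a,c)$ the *long* edge. An edge is long in at most one triangle, because $b$ must be the only other parent of $c$ or the only other child of $a$. An edge that is never long is *basic*. Each edge has a *route*, a path of basic edges with the same ends. A basic edge is its own route. The route of a long edge $(a,c)$ is the route of $(a,b)$ followed by that of $(b,c)$. This recursion ends because $g$ is acyclic.

If $p\le2$, the edge $(b,c)$ of a triangle is basic, since the only other parent of $c$ precedes $b$. Induction then gives the first of the following facts, and the second is symmetric.

- **(R1)** If $p\le2$, all nodes of a route except the first are children of the first.
- **(R2)** If $q\le2$, all nodes of a route except the last are parents of the last.

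In particular, routes have bounded length, and each basic edge lies on boundedly many of them.

Color the nodes with $O(1)$ colors so that distinct nodes joined by at most three edges, in any directions, have different colors. Such colorings are a standard way of naming nodes locally; see, for instance, [3]. We use the following terms.

- The *word* of an edge is the sequence of colors along its route, and $\sigma(v)$ is the set of words of the edges leaving $v$.
- The *mark* of an edge $(u,v)$ consists of its word, $\sigma(v)$ and the extended label of $v$.
- The *type* of a basic edge is the set of pairs $(\tau,i)$ such that it is the $i$-th edge on the route of an edge with mark $\tau$.

A *reassembly* of $g$ is a finite acyclic multigraph $H$ with typed edges, together with a map $\pi$ from its nodes to those of $g$. We require the edges entering each node $x$ to have the same multiset of types as the basic edges entering $\pi(x)$, and likewise for the edges leaving $x$.

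**Lemma 4.** *For every reassembly $(H,\pi)$ there is a graph $h$ on the nodes of $H$ in which each node $x$ has the same 2-window as $\pi(x)$.*

*Proof.* Give $x$ the label and the color of $\pi(x)$. A type determines the colors of both ends of an edge. Hence the edges of $H$ leaving a node lead to different colors, and those entering it come from different colors.

Call a path of $H$ a *wire* with mark $\tau$ if it spells the word of $\tau$ and, for each $i$, its $i$-th edge has $(\tau,i)$ in its type. In $g$, if a basic edge entering a node carries $(\tau,i)$ and $i$ is not the last position, then a basic edge leaving that node carries $(\tau,i+1)$. The same holds backwards, and both properties pass to $H$. Thus every pair in the type of an edge of $H$ extends to a unique wire.

Let $h$ have an edge from the start to the end of each wire. The wires leaving $x$ correspond bijectively, with equal marks, to the edges leaving $\pi(x)$, and similarly for those entering $x$. Two wires leaving $x$ end in different colors. So $h$ is acyclic, has no multiple edges, and gives $x$ the extended label of $\pi(x)$.

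For a child $y$ of $x$, let $y'$ be the corresponding child of $\pi(x)$. The mark of the wire from $x$ to $y$ belongs both to an edge entering $y'$ and to an edge entering $\pi(y)$. Therefore $y'$ and $\pi(y)$ have the same color, the same extended label and the same set $\sigma$. It remains to compare the edges between two children $y,z$ of $x$.

If $(y,z)$ is an edge of $h$, then $\sigma(y')$ contains a word that ends in the color of $z'$. So $y'$ has a child of that color. This child is within three edges of $z'$, and hence equals $z'$.

Conversely, if $(y',z')$ is an edge of $g$, a wire with the same word leaves $y$. Appended to the wire from $x$ to $y$, it spells the word of the long edge $(\pi(x),z')$. A path of $H$ that starts at $x$ is determined by its colors, so this path ends at $z$. □

We now count the types. Apart from a bounded amount of information, the type of a basic edge consists of the extended labels of the last nodes of the routes through it. Call the edge *light* if all these nodes are children of one node. Their labels then occur in one window, so the light edges have $O(n)$ types. By (R2), all basic edges are light if $q\le2$.

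For $p=2$, call a node $v$ *heavy* if it has two adjacent parents and each of them has a common child with $v$.

**Lemma 5.** *If $p=2$, there are $O(n^2)$ types, and every basic edge that enters a non-heavy node is light.*

*Proof.* By (R1), a route through the basic edge $(u,v)$ starts at a parent of $v$. The last nodes of all such routes therefore lie in two windows, which gives the count.

If such a route starts at $a\ne u$, then $u$ is a child of $a$. So, unless $v$ has two adjacent parents, all these routes start at $u$ and the edge is light. Suppose now that $v$ has two adjacent parents and that one of them, $a$, has no common child with $v$. By (R1), a route from $a$ through $(u,v)$ ends at $v$. Hence all routes through $(u,v)$ end at children of the other parent. □

A heavy node is entered by exactly one basic edge. Following such edges backwards, we reach a first non-heavy node $r$. The heavy nodes that lead back to $r$ form the *cluster* of $r$. Together with $r$, they form a tree of basic edges rooted at $r$.

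**Lemma 6.** *Let $p=2$. If $q=3$, a cluster has at most nine nodes. If $q=4$, its tree has at most six leaves.*

*Proof.* Let $C$ be the cluster of $r$, assumed non-empty, and let $\lambda$ be the number of leaves. One parent of a node of $C$ is its parent in the tree, and the other is a parent of that node. By induction, each parent of a node of $C$ is one of its ancestors in the tree or a parent of $r$. So at most $3q$ edges enter $C$ from outside, and a leaf has no child in $C$.

A heavy node $v$ shares a child with each of its two parents, and also with each of its heavy children. These shared children are distinct, because each has only one parent besides $v$. Hence $v$ has at most $q-2$ heavy children. Counting the edges inside $C$ gives

$$2|C|-3q\le(q-2)(|C|-\lambda).$$

For $q=3$ this implies $|C|\le9$, and for $q=4$ it implies $\lambda\le6$. □

### 3.3. The size of the sample

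**Theorem 1.** *The following bounds hold:*

1. $D_{k,p,q}(n)\le2^{O(n)}$ *if $\min(p,q)=1$, if $k=q=2$, or if $(k,p,q)=(2,2,3)$;*
2. $D_{2,2,4}(n)\le2^{O(n\log n)}$;
3. $D_{2,2,q}(n)\le2^{O(n^2)}$ *for every fixed $q$.*

*Proof.* Let $L$ be a non-empty language of size at most $n$. Taking a disjoint union of members, choose $g\in L$ with $W_k(g)=W_k(L)$. It is enough to find a small graph with the same set of windows.

Assume first that $k=2$ and $\min(p,q)=2$. We partition the nodes into *pieces* of bounded size, and the basic edges between different pieces into *bundles*, each of which goes from one piece to another. The places of a Petri net are the multisets of types of the bundles, with separate places for light and heavy bundles. Each piece is a transition that consumes its entering bundles and produces its leaving bundles.

- If $q=2$, or if $p=2$ and $q\ge5$, pieces are single nodes and bundles are single edges. We declare all places light. Their number is $O(n)$ in the first case and $O(n^2)$ in the second.
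- If $(p,q)=(2,3)$, a piece is a non-heavy node together with its cluster. Bundles are single edges, and they are light by Lemma 5. There are $O(n)$ places, all light.
- If $(p,q)=(2,4)$, a piece is a non-heavy node or one level of a cluster. A level has at most six nodes. The basic edges entering a level form one heavy bundle, and every other basic edge is a light bundle. Each piece consumes at most one heavy bundle and produces at most one. There are $O(n)$ light places and $n^{O(1)}$ places in all.

In each case the pieces can be listed so that all bundles go forwards. In the first case we use a topological order. In the other two we order the non-heavy nodes topologically and let each be followed by its cluster, level by level. This list is a closed run.

Keep one representative of all pieces that consume the same tokens, produce the same tokens and have the same set of windows. This leaves $n^{O(1)}$ transitions. Lemma 3 gives a closed run that uses all of them and whose length satisfies the claimed bound.

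Take a copy of the representative piece for each firing. Match each consumed token with one produced earlier, and join the two bundles, edge by edge, according to their types. The result is a reassembly, and Lemma 4 gives a graph whose set of windows is $W_2(g)$.

If $\min(p,q)=1$ and $k$ is arbitrary, use single nodes and single edges, and let the type of an edge be the $(k-1)$-window of its head. There are at most $n$ types, so the same argument gives a reassembly with $2^{O(n)}$ nodes. In it, as in $g$, any two nodes are joined by at most one directed path. Hence a $j$-window is determined by the extended label of its root and the $(j-1)$-windows of the children. By induction on $j\le k$, each node $x$ has the $j$-window of $\pi(x)$. □

## 4. Two-register program model

**Definition 3.** *A* program *has a finite set $X$ of values, a finite set of counters, and finitely many states and instructions. One state is initial. Another is halting and has no instructions. A* configuration *$(s;x,y)$ consists of a state and the values of two registers. An instruction for the state $s$ is of one of two kinds.*

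- *A* step *has a partial function $f:X\to X$ and a state $s'$. It applies if $f(x)$ is defined, and its successor is $(s';y,f(x))$. It may also have a sign $\varepsilon=\pm1$ and a map $\kappa$ from $X$ to the counters, in which case it* adds *$\varepsilon$ to the counter $\kappa(x)$.*
- *A* split *has two states $s',s''$. Its two successors are $(s';x,z)$ and $(s'';z,y)$, where $z\in X$ is chosen freely.*

*A* computation *is a finite tree of configurations. Its root is in the initial state and has equal registers. Each inner node is assigned an applicable instruction, whose successors are its children, and all leaves are halting. A* balanced family *is a finite non-empty multiset of computations whose additions sum to zero on every counter.*

**Theorem 2.** *Suppose that a program has a balanced family. Then there is a $(2,5)$-graph $g$ with $O(|X|)$ different 2-windows such that, for every $h\in L_2(\{g\})$, the number of sources of $h$ is the cardinality of some balanced family. If the program has no splits, $g$ is a $(2,4)$-graph. The implicit constant depends only on the number of states and instructions.*

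*Proof.* Insert two identity steps after each split, on both branches. They leave the registers as they were and do not affect the balanced families.

*The graph.* Fix a balanced family. Each configuration will be held by an ordered pair $(u,w)$ of adjacent *main nodes*, whose values are the registers. For the root of each computation, create two *initial* main nodes and an edge from the first to the second. When an instruction is applied to the configuration held by $(u,w)$, add a main node $c$ with parents $u$ and $w$.

- For a step, $c$ has value $f(x)$ and the successor is held by $(w,c)$. We also add a *message* $d$ with parents $u$ and $c$, which $u$ *sends* and $c$ *receives*.
- For a split, $c$ has value $z$ and the successors are held by $(u,c)$ and $(c,w)$.

For each counter $i$, pair the messages whose steps add $+1$ to $i$ with those whose steps add $-1$ to it. For each pair $d^+,d^-$, add a *hub* $b$ labeled $i$, two sinks $e^+,e^-$ labeled by their signs, and the six edges

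$$d^\pm\to b,\qquad b\to e^\pm,\qquad d^\pm\to e^\pm .$$

The graph is acyclic, and its incoming degrees are at most two. Messages and hubs have at most two children.

A main node created by a step starts as the second member of a pair. Its children are the message it receives, one node for the step that makes it the first member, two nodes for the step that discards it, and one node for each split in this period. At most one split occurs in this period, because splits are two steps apart. Initial nodes satisfy the same bound. A node created by a split gets three children on one branch and two on the other. The outgoing degrees are therefore as claimed.

*The labels.* Color the nodes with $O(1)$ colors so that distinct nodes within two edges of each other have different colors. Each message and each non-initial main node *holds a ticket*. The ticket records:

- whether the node is main or a message;
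- the instruction that created it, and its color;
- the colors of its parents, in the order $(u,w)$ for $c$ and $(u,c)$ for $d$.

The two parents are adjacent, and the one that is a child of the other *issues* the ticket. Thus a non-initial main node $c$ issues one ticket for each non-halting successor of its instruction and, for a step, the ticket of the message. The second initial node issues the ticket for the instruction at the root.

The label of a main node or a message consists of its color, the ticket it holds and the tickets it issues. A message also records the value of its sender. In place of a ticket, an initial node records its value and whether it is first or second. No other main node records its value.

In the window of a main node, all recorded values are determined by one element of $X$. This is the value in the received message if there is one, and the value of the node otherwise. In the window of a message, the label of the hub is determined by that of the message. Only $O(|X|)$ counters occur, and all other information is bounded. Hence there are $O(|X|)$ windows.

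*The members of the language.* Let $h\in L_2(\{g\})$. The following properties hold in $g$ and can be checked inside single windows, so they hold in $h$.

1. The children of a main node have different colors. Each source is a first initial node and has exactly one second initial node as a child. This child records the same value and issues a ticket for their pair of colors. Conversely, each second initial node has a single parent, which is a source.
2. If a child $v$ of $a$ issues a ticket whose parent colors are those of $a$ and $v$, then a common child of $a$ and $v$ holds that ticket.
3. A node that holds a ticket has a parent that issues it. (The window of either parent contains the issuer.)
4. Each main node can be given a value that agrees with its own label and with all its message children. Here a message that records $x$ assigns $x$ to its sender and $f(x)$ to its receiver, and its ticket tells which is which.

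Start at a source and apply (2) repeatedly. Each node found has no parents other than the two used to find it. The colors in its ticket are thus those of its actual parents, and (2) applies to the tickets that it issues. Its label is a label of $g$, so these tickets are the ones that its instruction requires. The process ends because $h$ is finite and acyclic. By (1) and (4), it describes a computation.

Carry out this process for all sources. By (1), (3) and induction along a topological order, every ticket holder of $h$ is found. It is found only once, since it can be reached only through its own ticket, from the parent that is a child of the other. So the messages of $h$ correspond bijectively to the steps of these computations.

Each message whose step adds to a counter has exactly one hub as a child, labeled by that counter. Each hub has two such parents and two children, one of each sign. A parent with sign $\varepsilon$ is also a parent of the child labeled $\varepsilon$. That child has only one parent besides the hub, so the two parents of the hub have opposite signs. The family is therefore balanced. □

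Using a bounded number of states, steps can apply any function to either register, branch on any property of one register, and add $\pm1$ to a counter determined by one register. Tests are carried out with partial identity functions. A branch *blocks* if no instruction applies to it, and it is then not part of any computation. In the programs below, the number of states and instructions does not depend on $X$.

## 5. Lower bounds

### 5.1. Outgoing degree four

**Theorem 3.** $E_{2,2,4}(n)\ge2^{\Omega(n\log n)}$.

*Proof.* Let $X=\{0,\dots,m\}$, with counters $1,\dots,m$. On the initial value $i$, the program adds $-1$ to counter $i$ if $i\ge1$. If $i<m$, it then adds $+1$ to counter $i+1$ exactly $m$ times, counting in the second register. Then it halts.

A non-empty family with $N_i$ computations of initial value $i$ is balanced exactly when $N_{i+1}=mN_i$ for all $i<m$. So balanced families exist, and each has at least $m^m$ members. There are no splits, and Theorem 2 gives a language of size $O(m)$. □

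### 5.2. Outgoing degree five

If a configuration could be duplicated, a program could count to $|X|^2$ and double at each count. A split does not duplicate: each branch loses one register, and the new value is only guessed. This is also the rule in the product of a context-free grammar with an automaton. There, for a fixed grammar and $n$ states, shortest words have length at most $2^{O(n^2/\log n)}$ [11]. We avoid the logarithmic loss by using the counters twice. They force the guesses through a convexity argument, and they recover the lost register through cancellation among roots of unity.

Let $m\ge4$ be a power of two, let $X=\mathbb Z/16m\mathbb Z$, and let $\zeta$ be a primitive $m$-th root of unity. The numbers $1,\zeta,\dots,\zeta^{m/2-1}$ form a basis of $\mathbb Z[\zeta]$, and $\zeta^{m/2}=-1$. We regard $m/2$ counters as the coordinates of an *accumulator* in $\mathbb Z[\zeta]$. Adding $\pm\zeta^x$ to it, for a register value $x$, changes one counter by $\pm1$. There are also counters $c_0,\dots,c_m$.

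Divide $X$ into 16 consecutive blocks of $m$ residues. Call $(a,b)$ *close* if $b$ lies in the block of $a$ or in the cyclically next one. A bounded number of states suffices to test this. The *level* of a close pair is the integer $\ell\equiv b-a \pmod{16m}$ with $-m<\ell<2m$. Every pair $(a,a+\ell)$ with $0\le\ell\le m$ is close.

The procedure $\mathrm{Expand}(a,b,\varepsilon)$ has $a$ and $b$ in the registers and a sign $\varepsilon$ in the state. It blocks unless $(a,b)$ is close. Otherwise it chooses one of two options.

- **Stop.** Add $1$ to $c_0$ and $\varepsilon\zeta^a$ to the accumulator. Decrement both registers together until the first is zero. Halt if the second is zero, and block otherwise.
- **Branch.** Use two splits to obtain the pairs $(a,z)$, $(z,z')$, $(z',b)$. Replace each pair $(x,y)$ by $(3x,3y-1)$. Continue with Expand on the three pairs, with signs $\varepsilon,\varepsilon,-\varepsilon$.

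The calls never return, so no stack is needed. An *execution* is a finite tree of calls in which nothing blocks.

**Lemma 7.** *An execution from a pair of level $\ell$ has at least $3^\ell$ stops. If $0\le\ell\le m$, there is an execution with exactly $3^\ell$ stops, and every such execution adds to the accumulator*

$$\varepsilon\,\zeta^{3^\ell a}\prod_{j=1}^{\ell}\theta\big(\zeta^{\,j3^{j-1}}\big),\qquad\text{where }\theta(t)=1+t-t^2 .$$

*Proof.* We prove the first claim by induction on the execution. A stop requires $a=b$, that is, $\ell=0$. After a branch, the three levels satisfy $\ell_1+\ell_2+\ell_3\equiv3\ell-3\pmod{16m}$. Both sides lie in $[-3m,6m)$, so they are equal. By the inequality of arithmetic and geometric means, the number of stops is at least

$$3^{\ell_1}+3^{\ell_2}+3^{\ell_3}\ge3^\ell .$$

Equality holds exactly when each of the three calls has level $\ell-1$ and makes $3^{\ell-1}$ stops.

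We prove the second claim by induction on $\ell$. For $\ell=0$, the execution with one stop adds $\varepsilon\zeta^a$. For $\ell\ge1$, the three levels equal $\ell-1$ exactly when $3z=3a+\ell$ and $3z'=3a+2\ell$ in $X$. These equations have a solution, since $3$ is invertible, and the resulting pairs are close. Their first registers are $3a$, $3a+\ell$ and $3a+2\ell$. The formula now follows from

$$\zeta^{3^{\ell-1}\cdot3a}+\zeta^{3^{\ell-1}(3a+\ell)}-\zeta^{3^{\ell-1}(3a+2\ell)}=\zeta^{3^\ell a}\,\theta\big(\zeta^{\,\ell3^{\ell-1}}\big).\qquad\square$$

Let $\varphi,\psi=(1\pm\sqrt5)/2$ and $N=\varphi^m+\psi^m-2$. This is a positive integer, and $N=2^{\Theta(m)}$.

**Lemma 8.** *An execution of $\mathrm{Expand}(a,a+m,+1)$ with $3^m$ stops adds $-N\zeta^a$ to the accumulator.*

*Proof.* We have $3^m\equiv1\pmod m$, so $\zeta^{3^ma}=\zeta^a$. We claim that $j3^{j-1}$ runs through all residues modulo $m$ for $1\le j\le m$. Let $1\le i<j\le m$, and let $2^e$ be the largest power of two that divides $j-i$. Then $2^{e+1}$ divides $m$, and by Euler's theorem it divides $3^{j-i}-1$. Hence it does not divide

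$$j3^{j-1}-i3^{i-1}=(j-i)3^{j-1}+i3^{i-1}(3^{j-i}-1),$$

which proves the claim. Since $\theta(t)=-(\varphi-t)(\psi-t)$ and $m$ is even, the product in Lemma 7 equals

$$\prod_{\omega^m=1}\theta(\omega)=(\varphi^m-1)(\psi^m-1)=-N.\qquad\square$$

**Example 2.** *For $m=4$ and $\zeta=\mathrm i$, the exponents $j3^{j-1}$ are $1,2,3,0$ modulo 4. The 81 stops add up to $(2+\mathrm i)(-1)(2-\mathrm i)(1)\,\mathrm i^a=-5\,\mathrm i^a$.*

**Theorem 4.** $E_{2,2,5}(n)\ge2^{\Omega(n^2)}$.

*Proof.* The program chooses between two kinds of computation. In both, the initial value serves as an index, and the program blocks if it is out of range.

- *Kind A, with index $0\le a\le m/2$.* If $a\ge1$, add $\zeta^{a-1}$ to the accumulator. If $a=m/2$, halt. Otherwise add $-1$ to $c_m$ and run $\mathrm{Expand}(a,a+m,+1)$.
- *Kind B, with index $1\le j\le m$.* Add $1$ to $c_j$, add $-1$ to $c_{j-1}$ three times, and halt.

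Consider a balanced family with $A_a$ and $B_j$ computations of these kinds, and put $R=\sum_{a<m/2}A_a$. The counters $c_m,\dots,c_1$ give $B_j=3^{m-j}R$. The counter $c_0$ then shows that there are exactly $3^mR$ stops. By Lemma 7, each of the $R$ executions of level $m$ has exactly $3^m$ stops. By Lemma 8, the coordinate of $\zeta^a$ in the accumulator gives

$$A_{a+1}=N A_a\qquad(0\le a<m/2).$$

If $A_0$ were zero, the family would be empty. Hence it has at least $N^{m/2}=2^{\Omega(m^2)}$ members.

Conversely, take $A_a=N^a$ and $B_j=3^{m-j}R$, with executions that have $3^m$ stops. This family is balanced. Theorem 2 gives a language of size $O(m)$, and we choose the largest power of two $m$ for which this bound on the size is at most $n$. □

### 5.3. Paths, trees and grids

**Lemma 9.** *We have $D_{k,1,1}(n)=\Theta(n^2)$. If $\max(p,q)\ge2$, then $E_{k,p,q}(n)\ge2^{\Omega(n)}$.*

*Proof.* The components of a $(1,1)$-graph are paths. If two nodes of a path have the same window, we can delete the nodes from the first up to, but excluding, the second, and reconnect the path without changing any remaining window. Thus each window of a language of size $n$ occurs in a path of the language with at most $2n$ nodes, and $D_{k,1,1}(n)\le2n^2$.

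For the lower bound, let $G$ consist of the paths labeled $a_1\cdots a_mb_i$ for $1\le i\le m$, with distinct symbols. It has $O(m)$ windows, and these paths are the only connected members of $L_k(G)$. Any sample that generates $L_k(G)$ must contain each of them as a component.

For the last claim, take a complete binary tree whose nodes are labeled by their depth $0,\dots,m$. Direct its edges away from the root if $q\ge2$, and towards the root otherwise. It has $m+1$ windows. A member of its language has a source and a sink, and hence a node labeled $0$. Each node labeled $i<m$ has two neighbors labeled $i+1$, and each of these has only one neighbor labeled $i$. So the member has at least $2^m$ nodes. □

The next proof is the classical encoding of computations in grids, fitted to our degree bounds.

**Lemma 10.** *The functions $E_{2,3,3}$ and $E_{k,2,2}$ for $k\ge3$ eventually exceed every computable function.*

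*Proof.* Take a binary Turing machine with $r\ge2$ states that starts at cell $0$ of a blank tape and halts after $t$ steps. Let $g$ have the nodes $(i,j)$ with $i,j\ge0$ and $i+j\le t$. Join $(i,j)$ to $(i+1,j)$, to $(i,j+1)$ and, if $k=2$, to $(i+1,j+1)$, whenever these nodes exist.

The label of $(i,j)$ records the parities of $i$ and $j$, which of them are zero, and the contents of the cells $i-j-1$, $i-j$, $i-j+1$ at time $i+j$. The content of the scanned cell includes the state. There are $r^{O(1)}$ windows.

Let $\mathsf Rv$ be the child of $v$ at which only the first parity changes, and $\mathsf Lv$ the child at which only the second changes. The windows enforce the following in every $h\in L_k(\{g\})$.

1. Sources have the label of $(0,0)$. A node that records a non-halting state is not a sink.
2. If $v$ is not a sink, then $\mathsf Rv$ and $\mathsf Lv$ exist and are unique, and either both or neither are sinks.
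3. If neither is a sink, then $\mathsf{LR}v=\mathsf{RL}v$, and the label of this node follows from those of $\mathsf Rv$ and $\mathsf Lv$ by one move of the machine. For $k=2$, the diagonal edge brings this node into the window of $v$.
4. If a non-sink $v$ records $j=0$, the label of $\mathsf Rv$ follows from that of $v$, taking the cells further right as blank. The same holds for $i=0$, $\mathsf Lv$ and the cells further left.

Starting from a source $v_{0,0}$, we define row by row nodes $v_{i+1,j}=\mathsf Rv_{i,j}$ and $v_{i,j+1}=\mathsf Lv_{i,j}$ that have the same labels as in $g$. A row $i+j<t$ records a non-halting state somewhere, so by (1) and (2) it contains no sink. By (3) and (4), the next row is well defined and correctly labeled. Hence $h$ has a path with $t+1$ nodes.

Writing $E$ for the function in question, we obtain $E(r^C)\ge S(r)$ for a constant $C$, where $S(r)$ is the greatest halting time of such a machine. The function $S$ eventually exceeds every computable function [12]. Since $E$ is non-decreasing, so does $E$. □

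## 6. Efficiency of the inference

The preceding bounds cover every choice of the parameters.

**Theorem 5.** *Fix $k\ge2$ and $p,q\ge1$. For targets in $\mathcal L_{k,p,q}$ of size at most $n$, over arbitrary finite alphabets, the optimal worst-case number of nodes $D_{k,p,q}(n)$ in a positive characteristic sample is:*

1. $\Theta(n^2)$ *if $p=q=1$;*
2. $2^{\Theta(n)}$ *if exactly one of $p,q$ equals 1, if $k=q=2$, or if $(k,p,q)=(2,2,3)$;*
3. $2^{\Theta(n\log n)}$ *if $(k,p,q)=(2,2,4)$;*
4. $2^{\Theta(n^2)}$ *if $k=p=2$ and $q\ge5$;*
5. *eventually larger than every computable function if $k=2$ and $p,q\ge3$, or if $k\ge3$ and $p,q\ge2$.*

*Proof.* Lemma 2 identifies the optimum with $D_{k,p,q}$. Case 1 is part of Lemma 9, and Theorem 1 gives the other upper bounds. The lower bounds follow from Lemma 9, Theorems 3 and 4, and Lemma 10, using $E_{k,p,q}\le D_{k,p,q}$ and monotonicity in $p$ and $q$. □

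In the setting of [9], examples are labeled as members or non-members. A labeled sample consistent with $L$ is then characteristic if the learner returns $L$ on all its finite consistent extensions.

**Corollary 1.** *The lower bounds in cases 2–5 of Theorem 5 also hold for every learner that has labeled characteristic samples for all of $\mathcal L_{k,p,q}$.*

*Proof.* Let $G_0$ be a characteristic sample for the empty language. Let $L$ attain $E_{k,p,q}(n)$, with $n$ so large that every member of $L$ has more nodes than any graph in $G_0$. If a characteristic sample $G$ for $L$ contained no member of $L$, then $G\cup G_0$ would be consistent with both languages, and the learner would have to return both. So $G$ contains a graph with at least $E_{k,p,q}(n)$ nodes. □

## 7. Conclusions and Future work

For fixed $k$, $p$ and $q$, collecting windows is efficient in the sense of Yokomori, and by Lemma 2 no learner from positive data has smaller characteristic samples. Theorem 5 shows that this efficiency extends to data polynomial in the number of windows only when $p=q=1$. It also shows that the two degrees play different roles. For $k=2$, outgoing degree two keeps the samples at $2^{\Theta(n)}$ nodes for every fixed incoming degree, while incoming degree two allows $2^{\Theta(n^2)}$.

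Two questions remain open. A typed alphabet in the sense of [6] may allow any finite set of pairs of degrees, and we have classified only the sets defined by two separate upper bounds. Total degree three, which covers the RNA graphs of [6], is a natural next case. Also, our samples are written out node by node. It would be useful to know whether, in the computable cases, they have compressed descriptions of polynomial size from which their windows can be read efficiently.

## References

[1] D. Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[2] V. K. Bulitko. Graphs with prescribed environments of the vertices. *Trudy Mat. Inst. Steklov.*, 133:78–94, 1973.

[3] A. Cruciani, A. Das, A. Raevskaya, and J. Suomela. It does not matter how you define locally checkable labelings. arXiv:2602.18188, 2026.

[4] F. Drewes and J. Leroux. Structurally cyclic Petri nets. *Logical Methods in Computer Science*, 11(4), 2015.

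[5] R. M. Esselstein and P. Winkler. Building graphs from colored trees. *Electronic Journal of Combinatorics*, 17:R161, 2010.

[6] A.-J. Gallego, D. López, and J. Calera-Rubio. Grammatical inference of directed acyclic graph languages with polynomial time complexity. *Journal of Computer and System Sciences*, 2018. doi:10.1016/j.jcss.2017.12.002.

[7] P. García and E. Vidal. Inference of k-testable languages in the strict sense and application to syntactic pattern recognition. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 12:920–925, 1990.

[8] P. García. Learning k-testable tree sets from positive data. Technical Report DSIC/II/46/1993, Universidad Politécnica de Valencia, 1993.

[9] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27:125–138, 1997.

[10] S. M. Mousawi and S. Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039, 2025.

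[11] L. Pierre. Rational indexes of generators of the cone of context-free languages. *Theoretical Computer Science*, 95:279–305, 1992.

[12] T. Radó. On non-computable functions. *Bell System Technical Journal*, 41:877–884, 1962.

[13] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] P. Winkler. Existence of graphs with a given set of r-neighborhoods. *Journal of Combinatorial Theory, Series B*, 34:165–176, 1983.

[15] T. Yokomori. Polynomial-time identification of very simple grammars from positive data. *Theoretical Computer Science*, 298:179–206, 2003.
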